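# The Square-Root Law: Predicting Catastrophic Forgetting from Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal approximation theorems bound the error that a model can attain, but not the error that it keeps under further training. This paper derives the second from the first. A smooth model is trained by plain stochastic gradient descent (SGD) on exact labels of one fixed target, while the input moves continuously and at random through a domain of dimension at least two. Under a weak non-degeneracy condition, fine sampling amplifies an initial error $\varepsilon$ to order $\sqrt\varepsilon$, whatever the size or architecture of the model. The exponent is sharp. For models that are linear in their parameters, the amplification is unbounded. The limiting law of the error is also determined. It is a Gaussian process whose covariance is the tangent kernel, conditioned on the most recent input alone, times an explicit factor. The results apply to ATLAS, to smooth deep networks, and to exponentially large spline models that share no parameters between distant inputs.

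## 1 Introduction

Catastrophic forgetting is the loss of earlier knowledge during later training [3]. Van Deventer and Bosman [1] pointed out that universal approximation theorems are silent about it. They named three possible causes in regression: a target that the model cannot represent, label noise, and parameters shared between distant inputs. Their architecture, ATLAS, addresses the third cause with B-splines. They later showed that removing it completely takes exponentially many parameters, and conjectured that models of polynomial size need augmented data or an augmented training algorithm [2].

This paper shows that the first cause suffices on its own, and computes its effect. The setting has no adversary, no label noise and no change of target. The inputs merely arrive along a continuous random path, like the sensor readings of a moving agent.

The mechanism is geometric. When the path is finely sampled, SGD fits the current example almost exactly, and the parameters are dragged along as the input moves. A closed loop of inputs generally does not return them to where they started. The displacements accumulate like a random walk, while the force that would restore a good global fit weakens as the sampling becomes finer.

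There are three main results.

1. **Rigidity.** For the models considered, the random walk is absent only if the remaining error can be represented exactly by the tangent features (Theorem 1).
2. **Gaussian law.** The error spreads evenly over all directions of the tangent space, except the one fixed by the current input. Its size is given by an explicit formula (Theorem 2).
3. **Square-root law.** In non-linear models an error $\varepsilon$ grows to order $\sqrt\varepsilon$, and there are models in which it never grows further (Theorem 3).

If retention means keeping the error within a constant multiple of its initial value, these results confirm the conjecture of [2] for smooth models trained by constant-rate SGD. The restriction to polynomial size is not needed.

## 2 Relevant Studies

Spline locality has been proposed as a remedy for forgetting in ATLAS and its successor [1, 2], and in Kolmogorov–Arnold networks [4, 5]. The guarantees concern a single update, which leaves suitably distant outputs unchanged. They do not control the accumulation of many updates.

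Much of the theory of sequential training assumes that one parameter vector fits all tasks exactly. Evron et al. [6] showed that a slowly rotating, adversarial sequence of linear tasks can still cause forgetting. Under random orderings the forgetting vanishes [6, 7], at rate $O(1/k)$ after $k$ tasks [8]. Schliserman et al. [9] constructed particular non-linear models that never reach a joint solution. Dherin [10] suggested that Lie brackets of gradient fields are related to forgetting, and such brackets appear in Lemma 3 below.

The closest earlier work is in adaptive filtering. Bounded disturbances can make the weights of a linear filter drift when the inputs are insufficiently exciting [11, 12]. Chitour, Mason and Prandi [13] showed that, even under persistent excitation, the worst-case decay rate deteriorates at high adaptation gain and the worst-case sensitivity grows. The weak restoring force is therefore known in worst-case form. The present results concern typical inputs and non-linear models, and the disturbance is the model's own approximation error.

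For linear regression on Markovian data, Bresler et al. [14] proved mixing-time lower bounds and exhibited a constant bias of SGD. Gaussian limits of SGD are classical when learning is slow compared with the input process [15]. Continual learning is the opposite regime, since the model adapts before the input moves on.

Several tools are borrowed. The transport equation is that of adiabatic theory [16]. The martingale decomposition follows Gordin and Lifšic [17]. Isotropic Gaussian limits are known for products of independent Euclidean motions; see [18] and its references.

## 3 Notation

The input domain is $X=[0,1]^n$ with $n\ge2$, and parameters are vectors $\theta\in\mathbb R^P$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_2$ the norm of $L^2(X)$. Gradients $\nabla$ are taken in parameter space, $\partial_j$ is the derivative in $x_j$, and a dot is the derivative along a path. Constants $c,C$, and those hidden in $O(\cdot)$, never depend on the quantities $\varepsilon,K,N$ defined next.

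## 4 Methodology

**Definition 1 (model and target).** A *model* is a function $f(\theta,x)$ whose mixed derivatives, of order at most three in $\theta$ and two in $x$, are continuous. Training starts at a parameter $\theta_*$, and the target is

$$y(x)=f(\theta_*,x)+\varepsilon e(x),\qquad e\in C^2(X).$$

The tangent features $\varphi(x)=\nabla f(\theta_*,x)$ and the fixed learning rate $\eta$ satisfy

$$0<a(x):=\eta\|\varphi(x)\|^2<2\qquad\text{for all }x\in X .$$

The model is *linear* if $f(\theta,x)=\langle\theta,\varphi(x)\rangle$. In that case $\theta_*$ and $y\in C^2(X)$ are arbitrary, and one may take $\varepsilon=1$.

Thus the model has already learned the target to accuracy $O(\varepsilon)$. The condition $a>0$ is the uniform trainability of [2], required only at $\theta_*$. The condition $a<2$ is the usual stability condition for one step.

**Definition 2 (continuous stream).** Let $p$ be a continuous symmetric probability density on $X\times X$ with $p(x,x)>0$ for all $x$, and let $\pi$ be its marginal. The *waypoints* $\xi_0,\xi_1,\dots$ form a Markov chain with transition density $p(x,x')/\pi(x)$ and arbitrary starting point. The $k$-th *leg* consists of the $N$ inputs

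$$\xi_{k-1}+\tfrac iN(\xi_k-\xi_{k-1}),\qquad i=1,\dots,N.$$

Each input $x$ triggers one update

$$\theta\leftarrow\theta-\eta\,\big(f(\theta,x)-y(x)\big)\nabla f(\theta,x).$$

The parameter after $K$ legs is $\theta_K$. The pair $(\xi,\xi')$ always has density $p$.

Independent uniform waypoints are one example, and random walks with short steps are another.

Write $u=\varphi/\|\varphi\|$. Let $\mathcal V$ be the span of $\varphi(X)$, of dimension $d+1$. Let $\mathcal F=\{\langle v,\varphi(\cdot)\rangle:v\in\mathcal V\}$ be the space of tangent functions. Put $E_x=u(x)^\perp$ and $W_x=E_x\cap\mathcal V$, and let $\Pi_x$ be the orthogonal projection onto $E_x$.

**Definition 3 (curved model).** The model is *curved at* $x$ if $\partial_1u(x),\dots,\partial_nu(x)$ span a space of dimension at least two.

Very little expressive power is needed to force this condition.

**Lemma 1.** (a) *If $g$, $x_1g$ and $x_2g$ belong to $\mathcal F$, then the model is curved wherever $g\ne0$.*

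(b) *If $\mathcal F$ contains functions $g_0,g_1,g_2$ that are uniformly within $1/10$ of $1,x_1,x_2$, then the model is curved on some open ball.*

*Proof.* A ratio of two tangent functions is a smooth function of $u$. In (a) the map $(x_1,x_2)$ therefore factors through $u$, so $u$ has rank at least two.

In (b), each coordinate of $(g_1/g_0,g_2/g_0)$ is within $2/9$ of the corresponding coordinate of $(x_1,x_2)$. Fix $x_3,\dots,x_n$. By the Poincaré–Miranda theorem the image of this map contains $[1/4,3/4]^2$. By Sard's theorem the map has rank two at some point, so $u$ has rank at least two near that point. ∎

ATLAS contains a trainable additive cubic spline, so (a) applies with $g=1$. **ATLAS is curved everywhere, at every parameter value.** The same holds for tensor-product cubic splines. For a smooth deep network with an affine first layer, (a) applies with $g$ equal to the derivative of $f$ in any first-layer bias.

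## 5 Rigidity Theorem

Along the segment $x(t)=x+t(x'-x)$, define $R_t:E_x\to\mathbb R^P$ by

$$\dot R_t=-u\,\dot u^{\top}R_t,\qquad R_0w=w .$$

Differentiation shows that $u^\top R_t=0$ and $R_t^\top R_t=I$. Hence the *transport* $R=R(x,x'):=R_1$ is an isometry from $E_x$ onto $E_{x'}$. It fixes $\mathcal V^\perp$, maps $W_x$ onto $W_{x'}$, and has inverse $R(x',x)$. Every differentiable curve $v(t)$ in $\mathbb R^P$ satisfies

$$\frac{d}{dt}\big(R_t^\top v\big)=R_t^\top\dot v-\langle u,v\rangle R_t^\top\dot u. \tag{1}$$

Define a vector in $W_x$ and a symmetric operator supported on $W_x$ by

$$b(x,x')=-\int_0^1\frac{e}{\|\varphi\|}R_t^\top\dot u\,dt,\qquad B(x,x')=\int_0^1\frac{2-a}{a}\,(R_t^\top\dot u)(R_t^\top\dot u)^\top dt .$$

Lemma 4 shows that one leg transports the parameters by $R$, displaces them by $\varepsilon b$, and damps them by $B/(2N)$.

**Definition 4 (injection and damping).**

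$$J=\inf_m\ \mathbb E\big\|b(\xi,\xi')+m(\xi)-R(\xi,\xi')^{-1}m(\xi')\big\|^2,\qquad D=\mathbb E\operatorname{tr}B(\xi,\xi').$$

The infimum is over continuous maps with $m(x)\in E_x$.

The infimum removes the part of the displacement that cancels over successive legs. The next theorem shows that curvature prevents complete cancellation.

**Theorem 1 (Rigidity theorem).** *If $e\in\mathcal F$, then $J=0$. If $J=0$, then $e$ agrees with a member of $\mathcal F$ on every connected open set where the model is curved. In particular, a model that is curved everywhere has $J>0$ if and only if $e\notin\mathcal F$.*

*Proof.* Let $e=\langle v,\varphi\rangle$ with $v$ constant. Integrating (1) gives $b=R^{-1}\Pi_{x'}v-\Pi_xv$, so $m(x)=\Pi_xv$ shows that $J=0$.

Now suppose $J=0$, and put $\tilde e=e/\|\varphi\|$. The infimum is attained, by Lemma 2(c). Since $p$ is positive near the diagonal, the minimiser satisfies $m(x')=R(x,x')\big(m(x)+b(x,x')\big)$ for all $x'$ near $x$. Differentiating at $x'=x$ gives

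$$\partial_jm=-\langle\partial_ju,m\rangle u-\tilde e\,\partial_ju .$$

Hence $m$ is $C^1$, and then $C^2$. The map $v=m+\tilde eu$ satisfies $\langle v,\varphi\rangle=e$ and $\partial_jv=\alpha_ju$ for scalar functions $\alpha_j$. Projecting $\partial_i\partial_jv=\partial_j\partial_iv$ onto $E_x$ gives

$$\alpha_j\,\partial_iu=\alpha_i\,\partial_ju\qquad\text{for all }i,j .$$

If some $\alpha_j(x)\neq0$, then every $\partial_iu(x)$ is a multiple of $\partial_ju(x)$, and the model is not curved at $x$. So $v$ is constant on each connected open set where the model is curved. ∎

*Remark.* With one input variable the equation for $m$ can always be integrated, so $J=0$. Demonstrations of memory retention in one variable therefore cannot reveal the effect.

## 6 Results

Let $\kappa(z,z')=\langle\varphi(z),\varphi(z')\rangle$ be the tangent kernel. Conditioning a Gaussian process with this covariance to vanish at $x$ gives the covariance

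$$\kappa_x(z,z')=\kappa(z,z')-\frac{\kappa(z,x)\kappa(x,z')}{\kappa(x,x)}=\langle\Pi_x\varphi(z),\Pi_x\varphi(z')\rangle .$$

**Theorem 2 (Gaussian law of forgetting).** *Let the model be curved everywhere and let $e\notin\mathcal F$. Put*

$$V=\varepsilon^2N\,\frac JD\left(1-\exp\Big(-\frac{DK}{dN}\Big)\right).$$

*Let $K,N\to\infty$. If the model is not linear, assume also that $K=O(N)$ and $\varepsilon K\to0$. Then*

$$\left(\xi_K,\ \frac{f(\theta_K,\cdot)-y}{\sqrt V}\right)\longrightarrow(\xi,Z)$$

*in distribution on $X\times C(X)$. Here $\xi$ has density $\pi$, and given $\xi$, the function $Z$ is a centred Gaussian process with covariance $\kappa_\xi$. For linear models, in addition,*

$$\mathbb E\|f(\theta_K,\cdot)-y\|_2^2\ \sim\ V\ \mathbb E\int_X\kappa_\xi(z,z)\,dz .$$

*Remark.* The target enters only through the number $\varepsilon^2J$. An approximation error confined to a tiny ball produces the same limiting shape as any other. At a point $z$ whose gradient is orthogonal to that of the current input, the variance takes its largest value $V\kappa(z,z)$. For linear models, the long-run mean squared error grows in proportion to $N$, however good the best approximation is, provided that it is not exact.

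The next theorem needs curvature on only one ball. By Theorem 1, its hypothesis holds whenever $e$ does not agree with a tangent function on that ball.

**Theorem 3 (Square-root law).**

(a) *For every model with $J>0$ there is $c>0$ such that*

$$\Pr\Big[\|f(\theta_K,\cdot)-y\|_2\ge c\,\varepsilon\sqrt K\Big]\ge c\qquad\text{whenever}\quad \frac1c\le K\le c\min\Big(N,\frac1\varepsilon\Big).$$

*In particular, for small $\varepsilon$ and every $N\ge1/\varepsilon$, the error after $\lfloor c/\varepsilon\rfloor$ legs is at least of order $\sqrt\varepsilon$ with probability at least $c$. If the model is curved everywhere, the probability can be made any number below one by decreasing $c$.*

(b) *The exponent is sharp. For any $\varphi,e,\eta$ as in Definition 1, the model*

$$f(\theta,x)=\langle\theta,\varphi(x)\rangle-\|\theta\|^2e(x),\qquad\theta_*=0,$$

*has tangent features $\varphi$. For small $\varepsilon$, its uniform error stays below $C\sqrt\varepsilon$ on every input sequence.*

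*Proof of (b).* Put $s=\|\theta\|^2-\varepsilon$. At an input $x$, the residual is $r=\langle\theta,\varphi\rangle-e(\|\theta\|^2+\varepsilon)$ and the gradient is $g=\varphi-2e\theta$. Thus $\langle\theta,g\rangle=r-es$, and one update changes $s$ to

$$(1+2\eta re)\,s-\eta r^2\big(2-\eta\|g\|^2\big).$$

Suppose $s\le0$. Then $r=O(\sqrt\varepsilon)$ and $\eta\|g\|^2=a+O(\sqrt\varepsilon)$. For small $\varepsilon$ both brackets are positive, so $s$ remains non-positive. Hence $\|\theta\|\le\sqrt\varepsilon$ at all times. ∎

Theorem 2 and Theorem 3(a) are proved in the appendix, as are the following four properties of linear models. The first two concern the other causes of forgetting named in [1].

**Property 1 (Locality does not prevent amplification).** *Take tensor-product cubic B-splines of mesh $h$, with $1/h$ an integer and $0<\eta<2$. Take $p(x,x')$ proportional to $\psi((x-x')/h)$, where $\psi\ge0$ is continuous, even and compactly supported, and $\psi(0)>0$. Let $y\in C^4(X)$ have $\partial_j^4y\not\equiv0$ for some $j$. There is $c>0$ such that, for all small $h$,*

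$$\lim_{N\to\infty,\ K/N\to\infty}\ \frac1N\,\mathbb E\|f(\theta_K,\cdot)-y\|_2^2\ \ge\ c\,\min_\theta\|f(\theta,\cdot)-y\|_2^2 .$$

*Remark.* This model is exponentially large and has the strongest form of distal orthogonality in [2]. Yet at every fine resolution, its squared approximation error is multiplied by at least a constant times the number of consecutive samples per cell. A piecewise constant lookup table with $\eta\le1$ behaves differently: each entry remains a convex combination of its initial value and the labels in its cell. The lookup table loses this protection when it is smoothed.

**Property 2 (Noise is not amplified).** *Add independent centred noise of variance $\sigma^2$ to the labels. For every fixed input sequence, this adds to $\theta$ a centred vector with covariance at most $\eta\sigma^2(2-\max a)^{-1}I$.*

**Property 3 (Forgetting is invisible online).** *Under the hypotheses of Theorem 2, with $\varepsilon=1$, the mean squared error on each incoming example after the first leg is $O(1/N)$, uniformly in time.*

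*Remark.* The observed loss therefore tends to zero while the error over the domain tends to infinity.

**Property 4 (Minimal rehearsal suffices).** *Insert one update on an independent uniform input after every leg. Then $\mathbb E\|f(\theta_K,\cdot)-y\|_2^2=O(\varepsilon^2)$, uniformly in $K$ and $N$.*

## 7 Conclusion

On continuous streams, approximation error predicts forgetting. The curvature that lets a smooth model represent functions of two variables also turns its residual error into a random walk of the parameters. The error becomes Gaussian and spreads over the whole domain. It reaches the square root of its initial size in non-linear models, and it has no bound in linear models as the sampling is refined. In linear models, local basis functions do not remove the effect, while one rehearsed example per leg does.

The results have limits. They concern squared loss and a fixed learning rate, so they do not cover the Adam and absolute-error experiments of [1], or non-smooth activations. The constants depend on the model, and a larger model can still lower the absolute error by lowering $\varepsilon$. For non-linear models the analysis is local, and it remains open which architectures continue from $\sqrt\varepsilon$ to an error of order one.

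For systems that learn from sensor streams, the practical consequence is that a small online loss does not certify retention.

## A Analysis and mathematical proofs

### A.1 Averaging along the stream

A *field* assigns to each $x$, continuously, a tensor of a fixed type on $E_x$. Scalars, vectors, operators and homogeneous polynomial maps are examples. Transport acts isometrically on tensors. A field is *parallel* if $R(x,x')G(x)=G(x')$ for all $x,x'$.

An *edge field* $G(x,x')$ is a tensor on $E_x$ that depends continuously on both points. It is *odd* if $G(x',x)=-R(x,x')G(x,x')$. Reversing a segment replaces $R_t$ by $R_{1-t}R^{-1}$ and changes the sign of $\dot u$, so $b$ is odd. For a field $G$, define

$$\mathcal PG(x)=\int_XR(x,x')^{-1}G(x')\,\frac{p(x,x')}{\pi(x)}\,dx' .$$

**Lemma 2.** (a) *For every field $G$, the sequence $\mathcal P^lG$ converges uniformly and exponentially fast to a parallel field.*

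(b) *Every edge field can be written as*

$$G(x,x')=\bar G(x)+\hat G(x,x')+\check G(x)-R(x,x')^{-1}\check G(x'),$$

*where $\bar G$ is parallel, $\check G$ is a field, and $\mathbb E[\hat G(\xi,\xi')\mid\xi=x]=0$ for all $x$. If $G$ is odd, then $\bar G=0$.*

(c) *The infimum defining $J$ is attained, $J=\mathbb E\|\hat b\|^2$, and $\hat b(x,x')\in W_x$.*

*Proof.* (a) The operator $\mathcal P$ has a continuous kernel. It is therefore compact on $L^2(\pi)$ and maps $L^2(\pi)$ boundedly into the continuous fields. It is self-adjoint because $p$ is symmetric, and

$$\langle G,(I\mp\mathcal P)G\rangle=\tfrac12\,\mathbb E\|G(\xi)\mp R^{-1}G(\xi')\|^2 .$$

So the spectrum lies in $[-1,1]$. Since $p$ is positive near the diagonal, an eigenfield for $-1$ vanishes. An eigenfield for $1$ is parallel along short segments, and hence along all segments. Conversely, $\mathcal P$ fixes parallel fields. Compactness gives a spectral gap, so $\mathcal P^lG$ converges exponentially fast to the orthogonal projection of $G$ onto the parallel fields. One further application of $\mathcal P$ makes the convergence uniform.

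(b) Let $G_0(x)=\mathbb E[G(\xi,\xi')\mid\xi=x]$. Put $\bar G=\lim_l\mathcal P^lG_0$ and $\check G=\sum_{l\ge0}(\mathcal P^lG_0-\bar G)$, and define $\hat G$ by the stated identity. Its conditional mean is $G_0-\bar G-(I-\mathcal P)\check G=0$. If $G$ is odd and $S$ is parallel, exchanging $\xi$ and $\xi'$ changes the sign of $\mathbb E\langle G(\xi,\xi'),S(\xi)\rangle$. So $G_0$ is orthogonal to every parallel field, and $\bar G=0$.

(c) The edge field $\hat b$ is odd and has conditional mean zero. It is therefore orthogonal to $m(\xi)$ and to $R^{-1}m(\xi')$ for every vector field $m$. So $m=-\check b$ is a minimiser, with value $\mathbb E\|\hat b\|^2$. All the operations above preserve the spaces $W_x$. ∎

### A.2 Isotropy

**Lemma 3.** *Let the model be curved everywhere. If $G(x,\cdot)$ is a parallel field of polynomials on $W_x$, then $G(x,w)$ depends only on $\|w\|$.*

*Proof.* We may assume $\mathcal V=\mathbb R^P$. Let $T_x\subset W_x$ be the span of the vectors $\partial_ju(x)$.

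*Step 1: $G(x,\cdot)$ is invariant under the rotations of $T_x$.* The coefficients of $G$ solve linear differential equations with $C^1$ coefficients, so they are $C^2$. On the manifold $\{(x,w):w\perp u(x)\}$, the function $G$ is annihilated by the tangent vector fields

$$Y_j=\partial_j-\langle\partial_ju,w\rangle\,u\cdot\nabla_w .$$

It is therefore annihilated by

$$[Y_i,Y_j]=\big(\langle\partial_iu,w\rangle\partial_ju-\langle\partial_ju,w\rangle\partial_iu\big)\cdot\nabla_w .$$

These brackets span the infinitesimal rotations of $T_x$.

*Step 2: a parallel family of subspaces $W'_x\subset W_x$ is zero or everything.* Apply Step 1 to the squared norm of the projection onto $W'_x$. Since $\dim T_x\ge2$, rotations act irreducibly on $T_x$. Hence either $T_x\subset W'_x$ or $T_x\perp W'_x$. These conditions are closed and exclusive, so one of them holds on all of $X$.

Passing to the orthogonal complement if necessary, assume the second. Then the transport equation leaves each vector of $W'_x$ constant. Such a vector is orthogonal to every $u(x')$, so it is zero.

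*Step 3: $G$ is radial.* Fix $x$, and let $\mathcal G$ be the identity component of the group of rotations of $W_x$ that preserve $G(x,\cdot)$. It contains the transport around every closed polygon based at $x$, because the polygon can be shrunk to $x$. A $\mathcal G$-invariant subspace thus extends to a parallel family. By Step 2, $\mathcal G$ acts irreducibly.

Fix a plane $L\subset T_x$. For $g\in\mathcal G$, let $\Omega$ generate the rotations of the plane $gL$. Step 1, followed by differentiation in $w$, gives

$$\langle\Omega w,\nabla G(w)\rangle=0,\qquad\nabla^2G(w)\,\Omega w=\Omega\nabla G(w).$$

Suppose that $\nabla G(w)$ is not a multiple of $w$ for some $w\ne0$. If $\Omega w\neq0$, the first identity gives $\Omega\nabla G=\lambda\Omega w$ for a scalar $\lambda$. The second shows that $\lambda$ is an eigenvalue of $\nabla^2G(w)$. So every plane $gL$ is orthogonal to one of finitely many non-zero vectors, namely $w$ and the vectors $\nabla G(w)-\lambda w$.

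Each of these conditions is analytic in $g$, and $\mathcal G$ is a connected Lie group. One condition therefore holds for all $g$, which contradicts irreducibility. Hence $G(x,\cdot)$ is constant on spheres. Being parallel, it is the same radial function for all $x$. ∎

### A.3 One leg of training

Put $\chi=0$ for linear models and $\chi=1$ otherwise. Let $H(x)=\nabla^2f(\theta_*,x)$, and write $F(v,x)=f(\theta_*+v,x)-y(x)$. Along a segment, Taylor's theorem gives

$$
\begin{aligned}
F&=\langle\varphi,v\rangle-\varepsilon e+\tfrac12\langle v,Hv\rangle+O(\chi\|v\|^3),\\
\nabla F&=\varphi+Hv+O(\chi\|v\|^2),\\
\partial_tF&=\langle\dot\varphi,v\rangle+O(\varepsilon+\chi\|v\|^2).
\end{aligned}\tag{2}
$$

For $w\in E_x$, write $w(t)=R_tw$ and define

$$Q(x,x')(w)=\int_0^1\frac1{\|\varphi\|}R_t^\top\Big(\tfrac12\langle w(t),Hw(t)\rangle\,\dot u-\langle\dot u,w(t)\rangle Hw(t)\Big)dt .$$

The integrand is linear in $\dot u$, so the quadratic map $Q$ is an odd edge field. This cancellation is what carries the analysis up to errors of order $\sqrt\varepsilon$.

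**Lemma 4.** *There is $\rho_0>0$, infinite for linear models, such that the following holds for large $N$. Let $v_0,\dots,v_N$ be the values of $\theta-\theta_*$ on a leg from $x$ to $x'$, with $\max(\varepsilon,\|v_0\|)\le\rho\le\rho_0$. Put*

$$w=\Pi_xv_0,\qquad\delta=\varepsilon+\rho/N+\chi\rho^2+|F(v_0,x)| .$$

*Then $v_i=O(\rho)$, $F(v_N,x')=O(\rho/N)$, and*

$$\Pi_{x'}v_N=R^{(N)}\Big(w-\frac{Bw}{2N}+\varepsilon b+Q(w)\Big)+O\Big(\delta\Big(\frac1N+\chi\rho\Big)\Big). \tag{3}$$

*Here $R^{(N)}=R+O(1/N)$ is an isometry from $E_x$ onto $E_{x'}$ that fixes $\mathcal V^\perp$ and depends only on $x,x',N$.*

*Proof.* A subscript $i$ on $x,\varphi,u,a,e,H,R$ denotes evaluation at $t=i/N$. Let $r_i=F(v_{i-1},x_i)$, so that $v_i=v_{i-1}-\eta r_i\nabla F(v_{i-1},x_i)$. Note that $\delta=O(\rho)$.

*Step 1: stability.* Fix $q$ with $\max|1-a|<q<1$. While the iterates stay in a small fixed ball, which is unnecessary if $\chi=0$, the mean value theorem gives

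$$F(v_i,x_i)=\alpha_ir_i,\qquad\alpha_i=1-a_i+O\big(\chi(\|v_{i-1}\|+\varepsilon)\big),\qquad|\alpha_i|\le q .$$

By (2), $|r_1|\le|F(v_0,x)|+C\rho/N$, and

$$|r_{i+1}|\le q|r_i|+C(\|v_i\|+\varepsilon)/N,\qquad\|v_i-v_{i-1}\|\le C|r_i| .$$

Summing gives $\|v_i\|\le C\rho+(C/N)\sum_{j<i}\|v_j\|$. Gronwall's inequality yields $v_i=O(\rho)$, so the iterates do stay in the ball when $\rho_0$ is small. It follows that

$$|r_i|\le C\big(q^i|F(v_0,x)|+\rho/N\big). \tag{4}$$

In particular, $\sum_i|r_i|=O(\rho)$ and $F(v_N,x')=O(\rho/N)$.

*Step 2: first-order tracking.* By (1), every vector $v$ satisfies

$$(R_i-R_{i-1})^\top v=-\tfrac1N\langle u_i,v\rangle R_i^\top\dot u_i+O(\|v\|/N^2). \tag{5}$$

Since $R_i^\top\varphi_i=0$,

$$R_i^\top(v_i-v_{i-1})=-\eta r_iR_i^\top\big(H_iv_{i-1}+O(\chi\rho^2)\big). \tag{6}$$

By (2) and (4), both $\langle u_i,v_{i-1}\rangle$ and $\langle u_i,v_i\rangle$ are $O(\delta)$. Summing (5), with $v=v_{i-1}$, and (6) therefore gives

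$$v_i=R_iw+O(\delta). \tag{7}$$

Put $\gamma_i=\langle\dot\varphi_i,R_iw\rangle/(Na_i)$. Then $\gamma_i=O(\rho/N)$ and $\gamma_{i+1}-\gamma_i=O(\rho/N^2)$. By (2) and (7), $r_{i+1}=\alpha_ir_i+a_i\gamma_i+O(\delta/N)$. Consequently

$$r_{i+1}-\gamma_{i+1}=\alpha_i(r_i-\gamma_i)+O(\delta/N).$$

Since $r_1-\gamma_1=O(\delta)$ and $R_iw\perp u_i$,

$$r_i=\frac{\|\varphi_i\|\langle\dot u_i,R_iw\rangle}{Na_i}+O\big(\delta(q^i+1/N)\big). \tag{8}$$

*Step 3: the homogeneous linear part.* Let $v^\circ_0=w$, $v_i^\circ=(I-a_iu_iu_i^\top)v^\circ_{i-1}$ and $r_i^\circ=\langle\varphi_i,v^\circ_{i-1}\rangle$. Steps 1 and 2 apply to this sequence with $\varepsilon=\chi=0$ and $\delta=\|w\|/N$. By (8),

$$\|v_N^\circ\|^2=\|w\|^2-\sum_ia_i(2-a_i)\frac{(r_i^\circ)^2}{\|\varphi_i\|^2}=\|w\|^2-\frac{\langle w,Bw\rangle}N+O\Big(\frac{\|w\|^2}{N^2}\Big).$$

The component of $v^\circ_N$ along $u(x')$ is $O(\|w\|/N)$. The linear map $Aw=\Pi_{x'}v_N^\circ$ thus satisfies $A^\top A=I-B/N+O(N^{-2})$, and $A=R+O(1/N)$ by (7). Let $R^{(N)}=A(A^\top A)^{-1/2}$. This map has the stated properties, and

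$$A=R^{(N)}\big(I-B/(2N)\big)+O(N^{-2}). \tag{9}$$

*Step 4: the remainder.* Let $\Delta_i=v_i-v_i^\circ$. Then $\Pi_x\Delta_0=0$. By (7) and (8), $\Delta_i=O(\delta)$ and $\sum_i|r_i-r_i^\circ|=O(\delta)$. By (2) and (7),

$$\langle\varphi_i,\Delta_{i-1}\rangle=r_i-r_i^\circ+\varepsilon e_i-\tfrac12\langle R_iw,H_iR_iw\rangle+O(\chi\rho\delta).$$

Insert this into (5) with $v=\Delta_{i-1}$. Next, $R_i^\top(\Delta_i-\Delta_{i-1})$ equals the right side of (6), into which we insert (7) and (8). Summed over $i$, the main terms are Riemann sums for $\varepsilon b+Q(w)$ with Lipschitz integrands. Hence

$$R^{-1}\Pi_{x'}\Delta_N=\varepsilon b+Q(w)+O\big(\delta(1/N+\chi\rho)\big).$$

Replacing $R$ by $R^{(N)}$ costs $O(\delta/N)$. Adding (9) gives (3). ∎

### A.4 Gaussian law of forgetting

The martingale central limit theorem [19, Theorem 7.1.4] is used in the following form. Suppose that martingales $(M_k)_{k\le K}$ start at zero and have increments bounded by $C/\sqrt K$. Suppose also that their predictable covariance at time $\lfloor sK\rfloor$ tends in probability to $s\Sigma$ for every $s\in[0,1]$. Then $M_{\lfloor sK\rfloor}$ converges in distribution to Brownian motion with covariance $\Sigma$.

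*Proof of Theorem 2.* All estimates below are uniform in $\xi_0$. First assume $K=O(N)$, and pass to a subsequence along which $K/N\to\tau\in[0,\infty)$.

*Step 1: a rotating frame.* Subscripts now refer to legs. Put $v_k=\theta_k-\theta_*$ and $w_k=\Pi_{\xi_k}v_k$. Let $U_0:\mathbb R^{P-1}\to E_{\xi_0}$ be an isometry taking $\mathbb R^d$ onto $W_{\xi_0}$, and let $I_d$ be the projection onto $\mathbb R^d$. Define

$$U_k=R_k^{(N)}U_{k-1},\qquad\zeta_k=\frac{U_k^{-1}w_k}{\varepsilon\sqrt K}.$$

For an edge field $G$, write $G_k$ for $G(\xi_{k-1},\xi_k)$ pulled back by $U_{k-1}$.

Fix $\Lambda>1$, and stop the process when $\|\zeta_k\|>\Lambda$. Put $\rho=2\Lambda\varepsilon\sqrt K$. By induction, Lemma 4 applies to each leg up to the stopping time, with $\delta=O(\varepsilon)$. Indeed, $\rho/N+\chi\rho^2=o(\varepsilon)$, the residual at each waypoint is $O(\varepsilon)$, and (2) gives $v_k-w_k=O(\varepsilon)$. Since $1/N+\chi\rho=o(1/\sqrt K)$, equation (3) becomes

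$$\zeta_k-\zeta_{k-1}=\frac{b_k}{\sqrt K}-\frac{B_k\zeta_{k-1}}{2N}+\varepsilon\sqrt K\,Q_k(\zeta_{k-1})+o(1/K). \tag{10}$$

In particular, the increments are $O(1/\sqrt K)$.

*Step 2: averaging.* Since $R^{(N)}=R+O(1/N)$, Lemma 2(b) gives

$$G_k=\bar G_k+\hat G_k+\check G_k-\check G_{k+1}+O(1/N), \tag{11}$$

where the $\hat G_k$ are bounded martingale differences. If $G$ is a constant, linear or quadratic map of $\zeta$, then up to the stopping time

$$\max_{k\le K}\Big\|\sum_{j\le k}(G_j-\bar G_j)(\zeta_{j-1})\Big\|=O_{\Pr}(\sqrt K). \tag{12}$$

For the martingale part this is Doob's inequality. For the telescoping part it follows from summation by parts and the bound on the increments.

The fields $b$ and $Q$ are odd, so $\bar b=0$ and $\bar Q=0$. By (12), the terms containing $Q$ in (10) sum to $O_{\Pr}(\chi\varepsilon K)=o_{\Pr}(1)$. Applying (11) to $b$ gives, uniformly in $k$,

$$\zeta_k=M_k-\frac1{2N}\sum_{j\le k}B_j\zeta_{j-1}+o_{\Pr}(1),\qquad M_k=\frac1{\sqrt K}\sum_{j\le k}\hat b_j . \tag{13}$$

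Curvature has not been used so far.

*Step 3: the limit process.* By Lemma 3, a parallel symmetric operator on $W_x$ is a multiple of the identity. The operator $\mathcal P$ preserves the $\pi$-average of the trace. Hence $\bar B_j=(D/d)I_d$. In the same way, the field $\mathbb E[\hat b\hat b^\top\mid\xi=x]$ has parallel part $(J/d)I_d$ in the rotating frame.

By (12), the predictable covariance of $M_{\lfloor sK\rfloor}$ tends to $s(J/d)I_d$, and $B_j$ may be replaced by $(D/d)I_d$ in (13). The martingale central limit theorem and Gronwall's inequality show that the probability of stopping tends to zero, first as $K\to\infty$ and then as $\Lambda\to\infty$. They also show that $\zeta_{\lfloor sK\rfloor}$ converges to the solution of

$$\zeta(s)=\sqrt{J/d}\ \beta(s)-\frac{D\tau}{2d}\int_0^s\zeta(s')\,ds',$$

where $\beta$ is standard Brownian motion in $\mathbb R^d$. At $s=1$ the solution is Gaussian, with covariance $I_d$ times

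$$\frac Jd\int_0^1\exp(-D\tau s/d)\,ds=\lim\frac V{\varepsilon^2K}.$$

This number is positive by Theorem 1. So $\|w_K\|^2/V$ tends to the chi-squared law with $d$ degrees of freedom, and the component of $w_K$ in $\mathcal V^\perp$ is $o_{\Pr}(\sqrt V)$.

*Step 4: the direction.* For fixed $l$, equation (10) shows that $w_K$ is the transport of $w_{K-l}$ along the last $l$ legs, up to $o_{\Pr}(\sqrt V)$. Let $G(x,w)$ be a bounded continuous function of $x\in X$ and $w\in W_x$, and discard the negligible component in $\mathcal V^\perp$. The Markov property gives

$$\mathbb E\,G\big(\xi_K,w_K/\sqrt V\big)=\mathbb E\,(\mathcal P^lG)\big(\xi_{K-l},w_{K-l}/\sqrt V\big)+o(1).$$

As $l\to\infty$, the function $\mathcal P^lG(x,w)$ converges uniformly on bounded sets. Its limit is the average of $G$ over $\xi\sim\pi$ and over the sphere of radius $\|w\|$ in $W_\xi$. For polynomial $G$ this follows from Lemmas 2(a) and 3, because $\mathcal P$ preserves that average. The general case follows from the Stone–Weierstrass theorem, because transport preserves norms.

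Therefore $(\xi_K,w_K/\sqrt V)$ converges to $(\xi,\Pi_\xi g)$, where $g$ is a standard Gaussian vector in $\mathcal V$ independent of $\xi$. Finally, (2) gives

$$f(\theta_K,\cdot)-y=\langle w_K,\varphi\rangle+O_{\Pr}(\varepsilon) \tag{14}$$

uniformly on $X$. This proves the convergence when $K=O(N)$.

*Step 5: linear models at all times.* Take $\varepsilon=1$. A block of $k\le N$ legs acts on $\mathcal V$ as a random affine map $v\mapsto\mathcal Av+v^*$, with $\|\mathcal A\|\le1$. Two estimates hold for large $N$, uniformly in the first waypoint of the block.

First, $\mathbb E\|v^*\|^4\le Ck^2$. To see this, start the block at zero and apply Lemma 4 with $\rho=1+\max_{j\le k}\|v_j\|$. The errors in (3) sum to $O(1+\rho/N)$. Equation (11) and Gronwall's inequality give

$$\rho\le C\Big(1+\max_{j\le k}\Big\|\sum_{i\le j}\hat b_i\Big\|+\frac\rho N\Big).$$

Absorb the last term and apply Burkholder's inequality.

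Second, for $k=N$ one has $\mathbb E\|\mathcal A\|^4\le\lambda^4$ for a constant $\lambda<1$. To see this, apply Lemma 4 with $\varepsilon=0$ to a unit vector $v\in\mathcal V$. The errors in (3) sum to $O(1/N)$, and the averaging of $B$ in Steps 2 and 3 gives

$$U_N^{-1}w_N=\exp\big(-D/(2d)\big)\,U_0^{-1}w_0+o_{\Pr}(1).$$

The final component along $u(\xi_N)$ is $O(1/N)$. Applied to a basis of $\mathcal V$, this shows that $\|\mathcal A\|\to\exp(-D/(2d))<1$ in probability. Bounded convergence gives the estimate.

Now divide the $K$ legs into blocks of length $N$, of which the first may be shorter. By the Markov property, the contribution to $v_K$ of a block followed by $l$ others has $L^4$ norm at most $C\lambda^l\sqrt N$. Hence

$$\mathbb E\|v_K\|^4\le C\min(K,N)^2\le CV^2. \tag{15}$$

If $K/N\to\infty$, then $v_K$ differs from the contribution of the last $l$ blocks by $O(\lambda^l\sqrt N)$ in $L^4$. Steps 1–4 apply to that contribution with $\tau=l$. Letting $l\to\infty$ proves the convergence in this case too. Every sequence has a subsequence in one of the two cases. Convergence of second moments follows from (15). ∎

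### A.5 Square-root law

*Proof of Theorem 3(a).* Suppose that the claim fails for $c=1,\frac12,\frac13,\dots$. This yields a sequence with $K\to\infty$, $K/N\to0$ and $\varepsilon K\to0$, along which

$$\frac{\|f(\theta_K,\cdot)-y\|_2}{\varepsilon\sqrt K}\to0\quad\text{in probability.}$$

Equation (13) holds without curvature, and its sum over $B_j$ contributes $O(K/N)$. Doob's inequality removes the stopping, so $\zeta_K=M_K+o_{\Pr}(1)$ and (14) holds.

By Lemma 2(a) for scalar fields and Lemma 2(c), $\mathbb E\|M_K\|^2\to J>0$. By Burkholder's inequality, $\mathbb E\|M_K\|^4\le C$. The Paley–Zygmund inequality then keeps $\Pr[\|M_K\|^2\ge J/2]$ bounded away from zero. Now $U_KM_K\in\mathcal V$, and $v\mapsto\|\langle v,\varphi\rangle\|_2$ is a norm on $\mathcal V$. Together with (14), this is a contradiction.

If the model is curved everywhere, Theorem 2 applies along every such sequence, with $V\sim\varepsilon^2KJ/d$. Its limit satisfies $\|Z\|_2>0$ almost surely. The same argument by contradiction therefore gives any prescribed probability below one. ∎

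### A.6 Properties of linear models

*Proof of Property 1.* The B-splines are non-negative and sum to one, and at most $4^n$ are active at a point. Thus $4^{-n}\le\|\varphi\|^2\le1$. Legs have length $O(h)$, so $D$ is bounded uniformly in $h$. Also $\kappa_x(z,z)\ge4^{-n}$ when $\max_j|x_j-z_j|>4h$. The best uniform approximation error of a $C^4$ function by these splines is $O(h^4)$ [20, Chapter 12]. By Theorem 2 it suffices to prove $J\ge ch^8$. Adding a member of $\mathcal F$ to $e$ does not change $J$, so we may take $e=y$.

Rescale one cell to the unit cube. Its $4^n$ active splines form a fixed linear model, which is curved everywhere. Let $J_\square(g)$ be the injection of this model for $e=g$ and waypoint density proportional to $\psi(t-t')$. Then $J_\square^{1/2}$ is a seminorm bounded by a multiple of the uniform norm. By Theorem 1, it vanishes exactly on the polynomials of degree at most three in each variable.

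In Definition 4, keep only the pairs of waypoints that lie in a common cell, and project onto the coordinates active in that cell. This projection commutes with transport inside the cell and fixes $b$. The normalising constant of $p$ is $O(h^n)$. Summing over cells with lower corner $z$ therefore gives

$$J\ge c\sum_zh^nJ_\square\big(y(z+h\,\cdot)\big).$$

Every mixed monomial of total degree four has degree at most three in each variable. Modulo the null space of $J_\square$, Taylor's theorem thus gives

$$y(z+ht)=\frac{h^4}{24}\sum_j\partial_j^4y(z)\,t_j^4+o(h^4),$$

uniformly in $z$ and $t$. The form $J_\square$ is positive definite on the span of $t_1^4,\dots,t_n^4$. Hence

$$\liminf_{h\to0}\ h^{-8}J\ge c\sum_j\|\partial_j^4y\|_2^2>0 .\qquad∎$$

*Proof of Property 2.* By linearity, the noise contributes a centred vector. Its covariance starts at zero and evolves as

$$\Sigma\mapsto(I-auu^\top)\,\Sigma\,(I-auu^\top)+\eta a\sigma^2uu^\top .$$

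If $\Sigma\preceq sI$, the new covariance is at most $sI-a\big((2-a)s-\eta\sigma^2\big)uu^\top$. This is at most $sI$ for $s=\eta\sigma^2/(2-\max a)$. ∎

*Proof of Property 3.* By Lemma 4 and (4), every residual on leg $k\ge2$ is $O\big((1+\|v_{k-2}\|+\|v_{k-1}\|)/N\big)$. By (15), its mean square is $O(1/N)$. ∎

*Proof of Property 4.* One leg acts on $\mathcal V$ as an affine map whose linear part has norm at most one. Its translation is $O(\varepsilon)$, by Lemma 4 for large $N$ and trivially for bounded $N$. The extra update also has translation $O(\varepsilon)$. Since the features span $\mathcal V$, there is $\lambda<1$ such that, for a uniform input,

$$\mathbb E\|(I-auu^\top)v\|^2=\|v\|^2-\mathbb E\big[a(2-a)\langle u,v\rangle^2\big]\le\lambda^2\|v\|^2\qquad\text{for all }v\in\mathcal V .$$

Minkowski's inequality gives $(\mathbb E\|v_k\|^2)^{1/2}\le\lambda(\mathbb E\|v_{k-1}\|^2)^{1/2}+C\varepsilon$. Hence $\mathbb E\|v_k\|^2=O(\varepsilon^2)$ for all $k$ and $N$. ∎
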